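# One Nat per Call: The Exact Cost of Watermarking a Black-Box Language Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be watermarked by someone who can only sample from it, at the price of extra calls. We determine that price. Every distortion-free scheme with false positive rate $\alpha$ and true positive rate $\gamma$ makes at least $1+\gamma\ln(\gamma/\alpha)$ calls in expectation. This holds for every model and every text length, even when each call returns a whole completion of any prefix. A simple scheme attains this expression in the limit. To first order, $\ln(1/\alpha)$ calls suffice at any positive entropy rate, wherever the entropy lies, and the costs of nested watermarks add. Surviving edits that retain similarity $\rho$ costs $(1+o(1))\ln(1/\alpha)/\rho^2$ calls. That many suffice whenever sampled blocks have nearly orthogonal features, and in the worst case no encoder and detector can use fewer.

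## 1 Introduction

Readers and platforms often need to know whether a text came from a language model. A watermark answers the question by correlating the text with a secret key. Most schemes need the model's next-token probabilities, which customers of an API do not have. Bahri and Wieting (2026) showed that samples are enough. Their encoder draws $m$ continuations, keeps one according to the key, and repeats. It spends $m$ calls per block, or $m^t$ when $t$ parties nest their watermarks. Their experiments compare block lengths, nesting depths and score distributions, but they do not tell us how much of this cost is necessary.

In this work we find the optimal cost over all adaptive encoders and all detectors. Each call after the first buys at most one nat of evidence, however long its response. After edits that retain similarity $\rho$, it buys $\rho^2$ nats in the worst case. We give schemes that reach both rates. They are exactly distortion-free for every model, with no independence assumption on $n$-grams, and their detectors need neither the model nor the prompt.

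## 2 Related Work

Kirchenbauer et al. (2023) and Aaronson (2023) introduced keyed decoding for language models. Kuditipudi et al. (2024) formalized distortion-freeness, and Christ et al. (2024) the stronger property of undetectability. Huang et al. (2023) and Lattimore (2026) bound the number of *tokens* needed for detection. All of these works give the encoder the model's probabilities.

Bahri and Wieting (2026) are our starting point. Their distortion-free guarantee assumes that certain $n$-gram seeds are independent. WaterMax (Giboulot and Furon, 2024) also selects among sampled continuations, and SynthID (Dathathri et al., 2024) runs a tournament among sampled tokens. Yossef et al. (2026) watermark general black-box generators through semantic embeddings. They prove that selecting among $N$ independent whole responses forces $\gamma\le N\alpha$. That bound does not cover encoders that continue from a prefix.

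The closest general lower bound is for steganography. Hopper et al. (2002) embed messages by rejection sampling. Dedić et al. (2009) show that a secure encoder must essentially output symbols it has sampled, and then count the outputs it can reach. With $T+r$ single-symbol samples there are at most $\binom{T+r}{r}$. This allows about $\ln T$ nats per extra symbol, and order $T$ nats from just two whole completions. We borrow their first step and replace the counting by a martingale argument, which removes all dependence on $T$.

## 3 Algorithm

**High-level sketch.** The encoder reads one completion, a block at a time. Occasionally the key tells it to go back and request a new completion from an earlier point. Averaged over the key, these decisions are independent of the text, so the output is undistorted. Given the key, each one leaves evidence.

**Preliminaries.** Fix a prompt and a finite vocabulary $\mathcal V$ with at least two tokens. Responses are padded to length $T$. A *model* $P$ is a family of next-token distributions $P(\cdot\mid x)$. A *call* submits any prefix and receives a fresh completion, of which the encoder may read as much as it likes. A batch of $m$ samples counts as $m$ calls. We write $N$ for the expected number of calls and $X$ for the output.

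A *scheme* consists of a random key $K$, an encoder with private coins, and a detector that sees only the key and a text.

- It is *distortion-free* if, for every model $P$, the encoder halts almost surely and $X$ has law $P$ when averaged over the key.
- Its *false positive rate* (FPR) is at most $\alpha$ if every fixed text is flagged with probability at most $\alpha$ over the key.
- Its *true positive rate* (TPR) on $P$ is the probability that $X$ is flagged.

As usual, we model keyed pseudorandom values as truly random. We cut the response into $B$ blocks of $k$ tokens, the last block absorbing any remainder.

**Watermark encoding.** The key assigns an independent $U(0,1)$ value $U(x)$ to each prefix $x$. Fix thresholds $p_1$ and $p$.

```
Algorithm 1: Rewind

function Test(x)
    if x has not been tested during this response: return U(x)
    return a private uniform random number

function Rewind(p1, p)
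    open a call with the empty prefix; x ← its first block
    if Test(x) > p1: return the whole completion
    for j = 2, ..., B
        blk ← next block of the open call
        while Test(x | blk) > p
            open a new call with prefix x; blk ← its first block
        x ← x | blk
    return x
```

**Watermark detection.** The detector evaluates $U$ at the $B$ prefixes that end a block. It flags the text if the first value is at most $p_1$ and all others are at most $p$.

**Recursive watermarking.** Several parties can run Algorithm 1 in a chain, with independent keys, common block boundaries and $p_1=1$. Each uses the party above it as its model and passes accepted blocks down on demand. Each remembers its tested prefixes for the duration of the response.

**Unevenly spread entropy.** Rewinding achieves nothing where the model is deterministic. The *windowed* variant first looks for entropy. It has parameters $J,r,r',\Gamma,B,p$.

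Put $A_0=0$, $A_j=\Gamma^j$ for $j\ge1$, $A=A_B$ and $S=\lfloor T/J\rfloor$. For each $i\le J$, the key contains an independent uniform position $a\in((i-1)S,\ iS-A]$. Window $i$ consists of the $B$ blocks $(a+A_{j-1},\ a+A_j]$.

On reaching position $a$, the encoder discards the token there, opens a new call and keeps the replacement. We call this a *probe*, and the window is *live* if the two tokens differ. In the first $r'$ live windows, the encoder applies the while loop of Algorithm 1 to every block. Everywhere else it keeps what it reads. A window is *clean* if $U\le p$ at the end of each of its blocks. The detector flags a text with at least $r$ clean windows.

**Robust watermarking.** The detectors above hash whole prefixes, so they do not survive edits. For robustness, let $\phi$ map texts to unit vectors in $\mathbb R^d$, and let the key be $G\sim N(0,I_d)$. The detector flags $y$ when
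$$\langle G,\phi(y)\rangle\ge\sqrt{2\ln(1/\alpha)}.$$
If $\phi(y)$ is the normalized indicator of the set of $n$-grams of $y$, this is the statistic of Bahri and Wieting with Gaussian scores.

The encoder uses a unit feature vector $v(x)$ for the last block of each prefix $x$, such as the normalized indicator of the $n$-grams ending in that block. Let $v_1,v_2,\dots$ be the vectors of all blocks read, in order, whether kept or discarded. Gram–Schmidt turns them into orthonormal vectors $e_1,e_2,\dots$, and the $i$-th block gets the score $\xi_i=\langle G,e_i\rangle$. If $v_i$ lies in the span of the earlier vectors, $e_i$ is a new coordinate, on which $G$ is extended by a private Gaussian.

For $0<\theta\le1/4$, define
$$\ell(\xi)=1+\max\{-\sqrt\theta,\ \min\{\theta\xi,\sqrt\theta\}\},\qquad \Lambda=1+\sqrt\theta,\qquad \tau=\lceil\theta^{-3}\rceil .$$
Let $B$ be a multiple of $\tau$. The encoder works in epochs of $\tau$ blocks. It makes the kept scores independent, with density $\ell$ relative to $N(0,1)$.

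```
Algorithm 2: Tilt

function Tilt
    x ← empty
    repeat B/τ times: open a call with prefix x; x ← Try(x, 1, τ)
    return x

function Try(x, q, j)                  ▷ succeeds with probability q
    if j = 0: return x with probability q, and FAIL otherwise
    q' ← min(q, 1/Λ)
    y ← Trial(x, q', j)
    if y = FAIL, then with probability (q − q')/(1 − q'):
        repeat: open a new call with prefix x; y ← Trial(x, q', j)
        until y ≠ FAIL
    return y

function Trial(x, q', j)
    blk ← next block of the open call; ξ ← its score
    return Try(x | blk, q'·ℓ(ξ), j − 1)
```

**Relation to similar work.** Algorithm 1 is keyed rejection sampling (Hopper et al., 2002), run with a small rejection probability and without discarding the rest of an accepted completion. Using fresh randomness on repeats goes back to Dedić et al. (2009) and to the context masking of Hu et al. (2024). The update of $q$ in Algorithm 2 resembles block verification in speculative decoding (Sun et al., 2024). Here it acts on keyed scores, so it needs no model probabilities. Reaching an event of probability $\alpha$ in about $\ln(1/\alpha)$ restarts is familiar from rare-event simulation (Guyader et al., 2011).

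## 4 Theory

We first treat unedited text and then edited text. Proofs are deferred to the Appendix.

**Theorem 4.1 (One nat per call).** *For every model and every length $T$, a distortion-free scheme with FPR at most $\alpha$ and TPR $\gamma\ge\alpha$ satisfies*
$$N\ \ge\ 1+\gamma\ln(\gamma/\alpha).$$

The encoder may use unlimited computation and submit prefixes it has never seen. Both encoder and detector may be tuned to the model at hand. The proof uses only that the encoder never outputs an impossible text, whichever model it is given.

Let $\pi_j(x)$ be the probability under $P$ of the $j$-th block of $x$ given the earlier blocks.

**Theorem 4.2 (The bound is attained).** *Let $0<\alpha\le\gamma\le1$, $B\ge2$ and $\varepsilon=(\gamma/\alpha)^{1/(B-1)}-1$. Run Algorithm 1 with $p_1=\gamma$ and $p=1/(1+\varepsilon)$. The scheme is distortion-free and has FPR $\alpha$. On every model it reads at most $(1+\varepsilon)T$ tokens in expectation, and*
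$$N=1+\gamma(B-1)\varepsilon,\qquad \mathbb P(\text{flagged}\mid X=x)\ \ge\ \gamma\Big(1-\varepsilon\sum_{j=2}^B\pi_j(x)\Big).$$

As $B\to\infty$ we have $(B-1)\varepsilon\to\ln(\gamma/\alpha)$. If the mean block probability also tends to zero, the TPR tends to $\gamma$. So Theorem 4.1 is exact at every point of the ROC curve, including the additive 1. The fraction of wasted tokens vanishes at the same time.

**Corollary 4.3 (Nested watermarks add).** *Consider $t$ parties with independent keys and FPRs $\alpha_1,\dots,\alpha_t$, and put $\alpha=\prod_i\alpha_i$. Let "flagged" mean flagged by all parties, and count calls to the underlying model. Then Theorem 4.1 holds for every distortion-free chain. Theorem 4.2 holds with $\gamma=1$ for the chain in which party $i$ uses $p=\alpha_i^{1/(B-1)}$.*

The optimal cost of a chain is therefore $1+\sum_i\ln(1/\alpha_i)$ in the limit. No party needs to know its position or the number of parties.

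Theorem 4.2 needs entropy in almost every block. The next result needs only a total amount. Put $s_t(x)=1-P(x_t\mid x_{<t})$. This is within a factor $e/(e-1)$ of the token's surprisal capped at one nat. We say that $x$ has *entropy rate* at least $h$ if $\sum_t s_t(x)\ge hT$.

**Theorem 4.4 (Any positive entropy rate).** *For all $h,\eta\in(0,1)$ there is a constant $C$ with the following property. If $T\ge C(1+\ln(1/\alpha))$, the windowed scheme can be configured to be distortion-free, to have FPR at most $\alpha$, and to satisfy*
$$N\le(1+\eta)\ln(1/\alpha)+C$$
*on every model. Moreover, $\mathbb P(\text{flagged}\mid X=x)\ge1-\eta$ for every model and every possible output $x$ of entropy rate at least $h$.*

The entropy may lie anywhere, and its location may depend on the text generated so far. Suppose $\alpha\to0$, $T/\ln(1/\alpha)\to\infty$, and outputs have entropy rate at least $h$ with probability tending to one. Theorems 4.1 and 4.4 then show that reliable detection costs $(1+o(1))\ln(1/\alpha)$ calls on each such model. The leading constant does not depend on $h$.

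We turn to edits. An *edit* is any randomized map $X\mapsto Y$ that does not use the key. Define the *similarity* and the *overlap* by
$$\mathrm{sim}=\Big\langle\phi(Y),\ \frac1{\sqrt B}\sum_{i\text{ kept}}v_i\Big\rangle,\qquad 
\omega^2=\sum_{i\text{ kept}}\langle\phi(Y),e_i-v_i\rangle^2+\sum_{i\text{ discarded}}\langle\phi(Y),e_i\rangle^2 .$$
For example, take $n$-gram features and equal blocks. Suppose no $n$-gram is read twice and the edit introduces none from a discarded block. Then $\omega=0$, and $\mathrm{sim}$ is the cosine between the $n$-gram sets of $X$ and $Y$. The edit may insert, delete and reorder freely.

**Theorem 4.5 (Robust detection).** *For all $\rho\in(0,1]$ and $\eta\in(0,1)$ there are $\theta,\omega_0,C>0$ with the following property. If $\ln(1/\alpha)\ge C$, then for some $B\le C\ln(1/\alpha)$ and every block length, Algorithm 2 is distortion-free and has FPR at most $\alpha$. For every model, choice of features and edit, it reads at most $CT$ tokens in expectation, and*
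$$N\le(1+\eta)\frac{\ln(1/\alpha)}{\rho^2},\qquad 
\mathbb P(\mathrm{sim}\ge\rho,\ \omega\le\omega_0,\ Y\text{ not flagged})\le\eta .$$

It is well known that a fixed $z$-test loses a factor $\rho^2$ of its evidence under dilution. We show that no redesign avoids this loss. For a model $P=P_1\otimes\dots\otimes P_T$ with independent tokens, the *resampling edit* acts independently on each position. It keeps token $t$ with probability $\rho$ and otherwise redraws it from $P_t$.

**Theorem 4.6 (Evidence per call after edits).** *Apply any distortion-free scheme to a model with independent tokens, followed by the resampling edit. Let $I=\mathbb E_K\,\mathrm{KL}(\mathrm{law}(Y\mid K)\,\|\,P)$. A detector with FPR at most $\alpha$ that flags $Y$ with probability $\gamma$ has $\gamma\ln(1/\alpha)-\ln2\le I$. Moreover:*

1. *If $P$ is uniform on $\{\pm1\}^T$, then $I\le\rho^2(N-1)$.*
2. *For every vocabulary and all $P_t$, we have $I\le\min\{\rho,2\rho^2\}(N-1)$.*
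3. *For every vocabulary, all $P_t$, and all scores with $\mathbb E_K e^{g_t(K,a)}\le1$ for each $t$ and $a$, we have $\mathbb E\sum_t g_t(K,Y_t)\le\rho^2(N-1)$.*

Part 2 does not follow from the one-nat bound and ordinary data processing. On a large vocabulary, a signal concentrated on a rare token retains nearly a fraction $\rho$ of its divergence. The theorem shows that such signals take too many calls to produce. Bahri and Wieting suggested that scores which spread the signal over many tokens are the more robust ones. Part 3 makes a version of this precise: no per-token score, including a log-likelihood ratio, has a better rate per call than the Gaussian one.

**Corollary 4.7 (The robust rate is exact).** *Fix $\rho$ and $\eta$. Let $\alpha$ be small enough, and then $T$ large enough. For the uniform model on $\{\pm1\}^T$ under the resampling edit, the optimal expected number of calls $N^*$ for flagging $Y$ with probability at least $1-\eta$ satisfies*
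$$(1-2\eta)\frac{\ln(1/\alpha)}{\rho^2}\ \le\ N^*\ \le\ (1+\eta)\frac{\ln(1/\alpha)}{\rho^2}.$$
*Algorithm 2 attains the upper bound. For the uniform model on a vocabulary large enough in terms of $\alpha$ and $T$, it attains the same bound with unigram features, and half the lower bound holds.*

## 5 Worked Examples

The numbers below come from the formulas; we ran no experiments. Take $\alpha=10^{-6}$ and a TPR of at least $0.998$.

| Scheme | Expected calls |
|---|---|
| Selection among whole responses | at least 998,000 |
| Best of $m$ per block, any $m$, high-entropy limit | at least 85 |
| Algorithm 1 with $B=101$ and all $\pi_j\le10^{-4}$ | 15.8 |
| Lower bound for every scheme | 14.7 |

For the second row, suppose that candidates share no $n$-grams. The winner's rank then has density $mu^{m-1}$. This carries $\ln m-1+1/m$ nats, which is at most $0.162$ per call. So selection already achieves the order $\ln(1/\alpha)$ when entropy is plentiful and evenly spread, although it reads at least $2T$ tokens. Algorithm 1 reads at most $1.15T$.

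For ten nested parties, each with FPR $10^{-6}$, take $B=1001$. The chain makes about 149 calls and reads at most $1.15T$ tokens. Recursive selection with two candidates per party reads $1024T$.

## 6 Conclusion

A call to a black-box model buys one nat of watermark evidence, and $\rho^2$ nats in the worst case after edits. Three limits should be kept in mind. The robust guarantee needs small overlap, which repetitive text may lack. For large vocabularies and arbitrary detectors, our robust bounds differ by a factor of at most two. Finally, the schemes need an interface that continues a given prefix, and their distortion-freeness concerns a single response.

**Broader Impacts.** Cheaper third-party watermarks make provenance checks available to more people. They also make it cheaper for an intermediary to trace its users' text without telling them.

## A Appendix

### A.1 Omitted Proofs: Lower Bounds

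We may assume $N<\infty$. For a fixed key, let $Q$ be the law of the output and $N_K$ the expected number of calls.

**Lemma A.1.** *For almost every key, $Q\ll P$. Put $M_t=Q(x_{1:t})/P(x_{1:t})$. There are functions $1=W_0\le W_1\le\dots\le W_T$ on the support of $P$ such that $W_t$ depends only on $x_{<t}$, $M_t\le W_t$, and $\mathbb E_PW_T\le N_K$.*

*Proof.* Call the pair $(x,a)$ *seen* if some call generated the token $a$ directly after the prefix $x$, whether or not it was read. We claim that almost surely every pair $(X_{<t},X_t)$ is seen.

Otherwise some pair $(x,a)$ is used but unseen with positive probability. Define $P'$ by moving the mass $P(a\mid x)$ to another token and changing nothing else. Every finite list of responses in which $(x,a)$ is unseen is at least as likely under $P'$ as under $P$. So, run on $P'$, the encoder outputs a text of $P'$-probability zero with positive probability. This contradicts distortion-freeness.

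Fix a key for which the claim holds and $N_K<\infty$. Pairs of probability zero are never seen, so $Q\ll P$. Let $c(x)$ be the expected number of calls with prefix $x$. The probability that a pair is seen is at most the expected number of calls that generate it. Responses are fresh, so
$$Q(x_{1:t})\le\sum_{s=0}^{t-1}c(x_{1:s})\,P(x_{s+1:t}\mid x_{1:s}).$$
Set $W_t=\sum_{s<t}c(x_{1:s})/P(x_{1:s})$ for $t\ge1$. Then $M_t\le W_t$, and $W_1\ge\max M_1\ge1$. Finally, $\mathbb E_PW_T\le\sum_xc(x)\le N_K$. ∎

The next lemma is a predictable form of Gundy's (1969) reverse maximal inequality.

**Lemma A.2.** *For almost every key, $\mathrm{KL}(Q\|P)\le\mathbb E_Q\ln^+M_T\le N_K-1$.*

*Proof.* We have
$$W_t-W_{t-1}\ \ge\ W_{t-1}\ln\frac{W_t}{W_{t-1}}\ \ge\ M_{t-1}\ln\frac{W_t}{W_{t-1}}.$$
The logarithm depends only on $x_{<t}$. So the $P$-expectation of the right side is $\mathbb E_Q\ln(W_t/W_{t-1})$. Summing over $t$ gives $N_K-1\ge\mathbb E_Q\ln W_T$, and $W_T\ge\max\{1,M_T\}$. ∎

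**Proof of Theorem 4.1.** Let $\mathbb Q$ be the law of $(K,X)$, and let $\mathbb P_0$ be the law of $K$ with an independent text from $P$. The density of $\mathbb Q$ with respect to $\mathbb P_0$ is $M_T$. The event $F$ of being flagged has $\mathbb Q(F)=\gamma$ and $\mathbb P_0(F)\le\alpha$. By Lemma A.2 and Jensen's inequality,
$$N-1\ \ge\ \mathbb E_{\mathbb Q}[\mathbf 1_F\ln M_T]\ \ge\ -\gamma\ln\mathbb E_{\mathbb Q}[M_T^{-1}\mid F]\ \ge\ \gamma\ln(\gamma/\alpha).\qquad∎$$

**Proof of Theorem 4.6.** The bound $\gamma\ln(1/\alpha)-\ln2\le I$ is data processing applied to the detector's verdict. For the rest, fix a key. We prove each bound with $N_K$ and then average.

*Part 1 and the constant $\rho$ in part 2.* Given $X_{<t}$, the token $Y_t$ is independent of $Y_{<t}$. The chain rule and convexity therefore give
$$\mathrm{KL}(\mathrm{law}(Y)\|P)\le\sum_t\mathbb E_Q\,\mathrm{KL}\big(\rho\,Q(\cdot\mid X_{<t})+(1-\rho)P_t\ \big\|\ P_t\big).$$
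By convexity, each term is at most $\rho$ times its value at $\rho=1$. A sign with mean $b$ has divergence $\sum_{i\ge1}b^{2i}/(2i(2i-1))$ from a fair sign. So for fair signs the factor improves to $\rho^2$, as in Ahlswede and Gács (1976). At $\rho=1$ the sum is $\mathrm{KL}(Q\|P)$, and Lemma A.2 applies.

*The constant $2\rho^2$ in part 2.* Under $Q$, put
$$u_t=W_t/M_t\ge1,\qquad u_t'=W_t/M_{t-1}.$$
Then $u_0=1$, the variable $u'_t$ depends only on $X_{<t}$, and $u'_t\ge u_{t-1}$. Also
$$\sum_t\mathbb E_Q(u'_t-u_{t-1})\le\sum_t\mathbb E_P(W_t-W_{t-1})\le N_K-1.\tag{1}$$
For a random variable $u\ge1$ and an observation $Z$, let $\tilde u$ be a conditionally independent copy of $u$ given $Z$. Define
$$\Psi(u\mid Z)=\mathbb E[\min(u,\tilde u)\mid Z],\qquad \Phi(u\mid Z)=\ln\big(1-\rho^2+\rho^2\Psi(u\mid Z)\big)\ge0.$$
The minimum is 1-Lipschitz in each argument, and $\Phi$ is $\rho^2$-Lipschitz in $\Psi\ge1$. Hence
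$$\mathbb E\,\Phi(u'_t\mid Y_{<t})\le\mathbb E\,\Phi(u_{t-1}\mid Y_{<t})+2\rho^2\,\mathbb E(u'_t-u_{t-1}).\tag{2}$$
We will show that
$$\mathrm{KL}\big(\mathrm{law}(Y_t\mid Y_{<t})\,\|\,P_t\big)+\mathbb E\big[\Phi(u_t\mid Y_{\le t})\mid Y_{<t}\big]\le\Phi(u'_t\mid Y_{<t}).\tag{3}$$
Given (3), take expectations, add (2) and sum over $t$. The potential starts at zero and ends nonnegative. With (1) and the chain rule, this gives $\mathrm{KL}(\mathrm{law}(Y)\|P)\le2\rho^2(N_K-1)$.

To prove (3), condition on $Y_{<t}$. Write $u=u'_t$, $\Psi=\Psi(u\mid Y_{<t})$ and $f(a)=Q(a\mid X_{<t})/P_t(a)$. Lemma A.1 gives $0\le f\le u$, and we have $u_t=u/f(X_t)$. Let $(\tilde u,\tilde f)$ be an independent copy of $(u,f)$. Put $\bar f=\mathbb Ef$ and
$$H(a,b)=\mathbb E\min\{\tilde uf(a),\,u\tilde f(b)\}.$$
For independent $a,b\sim P_t$, define
$$H_{=}=\mathbb E H(a,a),\qquad H_\perp=\mathbb E H(a,b),\qquad \chi=\mathrm{Var}\,\bar f(a).$$
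We claim that
$$H_\perp+\chi\ \le\ H_=\ \le\ \Psi.\tag{4}$$
The second inequality holds because the minimum is concave and $f,\tilde f$ have $P_t$-mean one. For the first, put $w(a,z)=\mathbb E[u\,\mathbf 1\{z\le f(a)/u\}]$. Since $f/u\le1$,
$$\int_0^1w(a,z)\,dz=\bar f(a),\qquad \int_0^1w(a,z)\,w(b,z)\,dz=H(a,b).$$
By Jensen's inequality, $H_=-H_\perp=\int_0^1\mathrm{Var}_a\,w(a,z)\,dz\ge\chi$. This proves (4).

The edit channel $\Pi(y\mid a)=\rho\mathbf 1\{y=a\}+(1-\rho)P_t(y)$ is reversible with respect to $P_t$. The token $Y_t$ has $P_t$-density $g=1+\rho(\bar f-1)$, so $\mathbb E_{P_t}g^2=1+\rho^2\chi$. Given $Y_t=y$, the law of $(X_{<t},X_t=a)$ is the present law of $X_{<t}$ multiplied by $f(a)\Pi(a\mid y)/g(y)$. Writing $\Psi_y$ for the resulting value of $\Psi(u_t\mid Y_{\le t})$, we get
$$g(y)^2\,\Psi_y=\sum_{a,b}\Pi(a\mid y)\,\Pi(b\mid y)\,H(a,b).$$
For $y\sim P_t$, both $a$ and $b$ are copies of $y$ with probability $\rho^2$, and otherwise they are independent. So $\mathbb E_{P_t}[g^2\Psi_y]=\rho^2H_=+(1-\rho^2)H_\perp$.

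The left side of (3) is the mean of $\ln[g(y)(1-\rho^2+\rho^2\Psi_y)]$ under $y\sim gP_t$. By Jensen's inequality it is at most
$$\ln\mathbb E_{P_t}\big[g^2(1-\rho^2+\rho^2\Psi_y)\big]=\ln\Big(1-\rho^2+\rho^2\big[\rho^2H_=+(1-\rho^2)(H_\perp+\chi)\big]\Big).$$
By (4), the bracket on the right is at most $\Psi$. This proves (3).

*Part 3.* Let $Q_t$ be the law of $X_t$. Apply (4) with no conditioning. Then $H_\perp=\Psi(u_t)$ and $\chi=\chi^2(Q_t\|P_t)$, so
$$\Psi(u_t)+\chi^2(Q_t\|P_t)\le\Psi(u'_t)\le\Psi(u_{t-1})+2\,\mathbb E(u'_t-u_{t-1}).$$
Summing and using (1) gives $\sum_t\chi^2(Q_t\|P_t)\le2(N_K-1)$, an analogue of Kingman's (1962) queueing bound. Since $P$ is a product, we also have $\sum_t\mathrm{KL}(Q_t\|P_t)\le\mathrm{KL}(Q\|P)\le N_K-1$.

Let $\varphi(z)=(1+z)\ln(1+z)-z$. For $z\ge-1$, the function
$$\rho\ \mapsto\ \frac{\varphi(\rho z)}{\rho^2}=\int_0^1\frac{(1-s)z^2}{1+s\rho z}\,ds$$
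is convex on $[0,1]$. It is therefore at most $(1-\rho)z^2/2+\rho\varphi(z)$. Substitute $z=Q_t(a)/P_t(a)-1$, average over $a\sim P_t$, and sum over $t$ to obtain
$$\sum_t\mathrm{KL}(\mathrm{law}(Y_t)\|P_t)\le\rho^2(N_K-1).$$
Now average over the key and apply the Donsker–Varadhan inequality to each pair $(K,Y_t)$. ∎

### A.2 Omitted Proofs: Rewinding

**Lemma A.3.** *In Algorithm 1 and its chained and windowed forms, $X$ has law $P$. It is independent of the window positions and of the test against $p_1$. Given these and $X=x$, the discarded material can be generated from left to right as follows.*

- *The token discarded by a probe at $a$ is a fresh draw from $P(\cdot\mid x_{<a})$.*
- *At a block subject to rejection, with overall pass probability $p$, the number of rejected draws is geometric with mean $1/p-1$. They are fresh draws of that block given the preceding part of $x$.*

*Proof.* Each test value is an unread entry of the key or a private coin. It is therefore uniform given everything read so far, including the block being tested. No decision depends on the unread part of a call. So, given the past, the draws of a block are independent with the model's conditional law, and they are independent of their tests.

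It follows that the kept block has the model's conditional law and is independent of the rejected draws and their number. The same is true of the kept token at a probe. Multiply these conditional laws from left to right. The factors for the kept material multiply to $P(x)$, and the remaining factors are the laws stated. ∎

**Proof of Theorem 4.2.** A fixed text is flagged with probability $p_1p^{B-1}=\alpha$. Distortion-freeness is Lemma A.3. The first test passes with probability $\gamma$. After that, each block has $\varepsilon$ rejections in expectation, and each rejection costs one call and one block. This gives the call and token counts.

Given $X=x$ and a pass at the first test, block $j$ equals one of its rejected draws with probability at most $\varepsilon\pi_j(x)$. If this happens for no $j$, every kept block was tested against its true key value, and the text is flagged. ∎

**Proof of Corollary 4.3.** The keys are independent, so a fixed text is flagged by all parties with probability at most $\prod_i\alpha_i$. Theorem 4.1 then applies to the chain as one scheme. In the chain of Algorithm 1, a draw passes all parties with probability $\prod_i\alpha_i^{1/(B-1)}=1/(1+\varepsilon)$. A rejection by any party causes exactly one new call to the underlying model. The previous proof applies unchanged. ∎

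**Proof of Theorem 4.4.** Put $L=\ln(1/\alpha)$ and
$$\delta=\frac\eta8,\quad c=\Big\lceil\frac8h\Big\rceil,\quad R=c+\frac c\delta,\quad r=\Big\lceil\frac{\delta L}c+\frac1\delta\Big\rceil,\quad r'=\lceil(1+\delta)r\rceil,\quad J=cr.$$
Choose $B$ with $B(e^{R/B}-1)\le(1+\delta)R$, and put $p=e^{-R/B}$. Choose $b>0$, and then an integer $\Gamma\ge2$, so that
$$2Re^{-b}+4B(2+b)/\Gamma\le\delta^2/c.\tag{5}$$
The number $A=\Gamma^B$ depends only on $h$ and $\eta$. For large enough $C$ we therefore have $J(A+1)\le hT/2$, and hence $S-A\ge T/(2J)$.

*Validity and cost.* Distortion-freeness is Lemma A.3. For a fixed text, the windows are clean independently, each with probability $e^{-R}$. So the FPR is at most $2^Je^{-Rr}\le e^{-cr/\delta}\le\alpha$. The expected number of calls is at most
$$1+J+r'(1+\delta)R\ \le\ \big(\delta+(1+\delta)^3\big)L+C\ \le\ (1+\eta)L+C.$$

*There are enough live windows.* Condition on $X=x$. By Lemma A.3 the windows are live independently, and a window at $a$ is live with probability $s_a$. At most $J(A+1)$ positions cannot start a window. The expected number of live windows is thus at least $(hT/2)/(T/J)\ge4r$. By Chebyshev's inequality, at least $2r\ge r'$ are live, except with probability $1/r\le\delta$.

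*Few live windows lack entropy.* Call a block *poor* if the sum of $s_t$ over it is less than $b$. Fix $j$, and let $\mathcal A_j$ be the set of possible starts whose $j$-th block is poor. Cut $\{1,\dots,T\}$ into $\lceil T/A_j\rceil\le2T/A_j$ intervals of length at most $A_j$.

In an interval that meets $\mathcal A_j$, let $a$ be its first element of $\mathcal A_j$. All its other elements of $\mathcal A_j$ lie in $[a,a+A_j]$. The sum of $s_t$ over that range is at most $1+A_{j-1}+b$. Hence
$$\sum_{a\in\mathcal A_j}s_a\ \le\ \frac{2T}{A_j}(1+A_{j-1}+b)\ \le\ \frac{2T(2+b)}\Gamma .$$
Each start is chosen with probability at most $2J/T$. Summing over $j$, the expected number of live windows with a poor block is at most $4JB(2+b)/\Gamma$.

*Conclusion.* A block that is not poor has probability $\prod_t(1-s_t)\le e^{-b}$. Consider a window in which rejection is applied and no block is poor. It has at most $2R$ rejected draws in expectation. It is clean unless one of them equals the kept block, which has probability at most $2Re^{-b}$.

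By (5), the expected number of windows in which rejection is applied but which are not clean is at most $J\delta^2/c=\delta^2r$. By Markov's inequality, there are at most $\delta r$ of them, except with probability $\delta$. So with probability at least $1-2\delta$, at least $r'-\delta r\ge r$ windows are clean. ∎

### A.3 Omitted Proofs: Robust Watermarking

Let $\nu$ be the law with density $\ell$ relative to $N(0,1)$, and let $\mu$ be its mean. Gaussian integration by parts and Chebyshev's inequality give
$$\mu=\theta\,\mathbb P(|\xi|\le\theta^{-1/2})\ge\theta(1-\theta).$$
Since $\ell-1$ is odd, $\nu$ has second moment one. Using $(\ell-1)^2\le\min\{\theta,\theta^2\xi^2\}$, we also get
$$D:=\mathbb E_\nu\ln\ell=\sum_{i\ge1}\frac{\mathbb E(\ell(\xi)-1)^{2i}}{2i(2i-1)}\le(1+\theta)\frac{\theta^2}2 .$$

**Lemma A.4.** *Run the control flow of Algorithm 2 on independent $N(0,1)$ scores. Then the $B$ kept scores are independent with law $\nu$, and $N\le(1+6\sqrt\theta)\,B\theta^2/2$.*

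*Proof.* We show by induction on $j$ that $\mathrm{Try}(x,q,j)$ succeeds with probability $q$, and that given success its kept scores have law $\nu^{\otimes j}$. This is clear for $j=0$.

For $j\ge1$, note that $0<q'\ell\le1$. By induction, a trial succeeds with probability $\mathbb E\,q'\ell(\xi)=q'$, and given success its scores have law $\nu^{\otimes j}$. Trials are independent. The total success probability is $q'+(1-q')\frac{q-q'}{1-q'}=q$, as claimed.

Let $C_j(q)$ be the expected number of calls opened within $\mathrm{Try}(x,q,j)$. The expected number of trials is $1+(q-q')/q'=q/q'$, and all but the first open a call. By Wald's identity,
$$\frac{C_j(q)}q=\frac1{q'}-\frac1q+\mathbb E_{\zeta\sim\nu}\,\frac{C_{j-1}(q'\ell(\zeta))}{q'\ell(\zeta)}.$$
Let $\zeta_1,\zeta_2,\dots$ be independent with law $\nu$. Put $u_0=1$ and $u_{j+1}=\max(u_j,\Lambda)/\ell(\zeta_{j+1})$. Unrolling the recursion with $u=1/q$ gives
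$$C_\tau(1)=\mathbb E\sum_{j<\tau}(\Lambda-u_j)_+\le\Lambda\,\mathbb E\sum_{j<\tau}\ln\frac{\max(u_j,\Lambda)}{u_j}=\Lambda\,(\mathbb E\ln u_\tau+\tau D).$$

Now $u_\tau=\Lambda\max_{1\le j\le\tau}\prod_{i=j}^\tau\ell(\zeta_i)^{-1}$. Read backwards, these products form a martingale of mean one. Doob's maximal inequality gives $\mathbb P(u_\tau>\Lambda s)\le1/s$, so $\mathbb E\ln u_\tau\le1+\ln\Lambda$. Including its first call, an epoch therefore costs at most $\Lambda\tau D+4$.

Finally, $\Lambda(1+\theta)\le1+2\sqrt\theta$ and $4\le4\sqrt\theta\cdot\tau\theta^2/2$. Summing over the $B/\tau$ epochs gives the bound. ∎

**Proof of Theorem 4.5.** For a fixed text the statistic is $N(0,1)$, which gives the FPR.

*Decoupling.* The transcript depends on $G$ only through the scores revealed. By induction, given the transcript, the part of $G$ orthogonal to $e_1,\dots,e_{i-1}$ is standard Gaussian. Hence $\xi_i$ is $N(0,1)$ given the past and the $i$-th block. The control flow uses only scores and private coins.

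Every call is read to the end of its epoch. Define the *shape* of a run as the list that records, for each call after the first, how many blocks were dropped from the current text before it. Each entry lies in $\{0,\dots,\tau\}$. So at most $(\tau+1)^{n-1}$ shapes have $n$ calls. The run has the same law as the following construction.

1. Run the control flow on an independent $N(0,1)$ sequence $\xi$, obtaining a shape.
2. Independently, fill every possible shape with text drawn from $P$, and apply the edit to its final text. Use the filling of the shape from step 1.
3. Set $G=\sum_i\xi_ie_i+G^\perp$, where $G^\perp$ is a fresh standard Gaussian on the orthogonal complement.

In every shape the final text has law $P$. So the scheme is distortion-free, and $(X,Y)$ is independent of step 1.

*The statistic.* Let $\zeta_j$ be the kept scores, and let $a_j$ be the inner product of $\phi(Y)$ with the $j$-th kept feature vector. Put $d_i=\langle\phi(Y),e_i-v_i\rangle$ for kept blocks and $d_i=\langle\phi(Y),e_i\rangle$ for discarded ones. Then $\|d\|=\omega$ and
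$$\langle G,\phi(Y)\rangle=\mu\sqrt B\cdot\mathrm{sim}+\sum_ja_j(\zeta_j-\mu)+\langle G^\perp,\phi(Y)\rangle+\sum_id_i\xi_i .$$
Put $\beta=\eta/4$. We bound the last three terms.

The vector $a$ is a function of $(X,Y)$. By Lemma A.4 and Chebyshev's inequality, the first of these terms is at least $-\|a\|/\sqrt\beta$, except with probability $\beta$. Bessel's inequality gives $\|a\|\le1+\omega$. The second term is at least $-1/\sqrt\beta$, except with probability $\beta$.

For the third term, fix a shape with $n$ calls. The vector $d$ of its filling is independent of $\xi$. So, except with probability $\beta(2\tau+2)^{-n}$,
$$\Big|\sum_id_i\xi_i\Big|\le\|d\|\sqrt{2n\ln(2\tau+2)+2\ln(1/\beta)}.$$
By a union bound this holds for all shapes at once, except with probability $\beta$. By Markov's inequality the actual shape has $n\le N/\beta$, except with probability $\beta$. Since $2\tau+2\le\theta^{-4}$, the square root is then at most $\sqrt{10N\ln(1/\theta)/\beta}$.

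Altogether, with probability at least $1-\eta$,
$$\langle G,\phi(Y)\rangle\ \ge\ \mu\sqrt B\cdot\mathrm{sim}-\frac{2+5\omega\sqrt{N\ln(1/\theta)}}{\sqrt\beta}.\tag{6}$$

*Parameters.* Put $L=\ln(1/\alpha)$ and $\delta=\eta/8$. Let $B$ be the least multiple of $\tau$ with $\theta\sqrt B\ge(1+\delta)\sqrt{2L}/\rho$. For small $\theta$ and then large $L$, Lemma A.4 gives
$$N\le(1+6\sqrt\theta)\big((1+\delta)^2L/\rho^2+\tau\theta^2/2\big)\le(1+\eta)L/\rho^2 .$$
For small $\theta$ we also have $\mu\sqrt B\rho\ge(1+\delta/2)\sqrt{2L}$. For small $\omega_0$ and large $L$, the error term in (6) is at most $(\delta/2)\sqrt{2L}$ whenever $\omega\le\omega_0$. So on the event (6), $Y$ is flagged if $\mathrm{sim}\ge\rho$ and $\omega\le\omega_0$.

Each call is read for at most one epoch, and each epoch has at most $2\tau\theta^2$ calls in expectation. This gives the token bound. ∎

**Proof of Corollary 4.7.** The lower bounds are parts 1 and 2 of Theorem 4.6. For the upper bounds, apply Theorem 4.5 with slightly smaller values of $\rho$ and $\eta$. It suffices to show that $\mathrm{sim}\to\rho$ and $\omega\to0$ in probability, with $\theta$ and $B$ fixed. The law of the shape depends on neither $k$ nor the model, so we may condition on the shape. The finitely many blocks read are then independent and uniform.

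For signs, take $\phi(y)=y/\sqrt T$, and let $v$ be the normalized block placed in its own coordinates. The law of large numbers gives $\mathrm{sim}\to\rho$ as $k\to\infty$. The inner product of two different draws has second moment at most $1/k$. The same is true of the inner product of a discarded block with $\phi(Y)$. So the Gram matrix tends to the identity, $e_i-v_i\to0$, and $\omega\to0$.

For unigram features, fix $T$ and let $|\mathcal V|\to\infty$. With probability tending to one, all tokens drawn by the model or by the edit are distinct. In that case $\omega=0$, and $\mathrm{sim}$ is the fraction of tokens retained, up to a vanishing correction from the last block. This fraction tends to $\rho$ as $T\to\infty$. ∎
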